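# THE COMMUNICATION COST OF POLYNOMIAL TIME IN DISTRIBUTED MULTILINEAR MULTITASK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed multi-task tensor regression, $K$ tasks with $m$ samples each share the factors of an order-$N$ tensor of side $d$. The known method that is efficient in both time and communication needs $m\approx d^{N/2}/\sqrt K$ and sends about $d^{N+1}/m^2$ numbers in total. We prove that both exponents are optimal for polynomial-time protocols when $d\le m\le d^{N/2-\Omega(1)}$, even if all tasks are identical. The only hardness assumption is the usual $d^{N/2}$ barrier for a single task. The bound allows any number of tasks and rounds. It covers short messages of any form, and long messages that are either Lipschitz and noisy or computed from slightly perturbed data. No information-theoretic argument can give it, because $\tilde O(d)$ messages suffice with unlimited time once $m\ge d\log^5 d$. Requiring polynomial time therefore multiplies the communication cost by up to $d^{N-2-o(1)}$.

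## 1 INTRODUCTION

Multi-task learning (MTL) lets related tasks share the cost of learning a common representation. Anonymous (2027) study multi-task tensor linear regression (MTTLR), in which tasks at different locations share the factors of a Tucker decomposition. At constant rank and noise level, their method sends $\tilde O(d)$ numbers per task. Its refinement stage needs about $1+d/K$ samples per task, but its initialization needs about $d^{N/2}/\sqrt K$. Initialization thus determines the benefit of MTL, and their minimax bound does not say whether it can be improved.

Neither of the usual barriers explains this rate. Suppose that all tasks have the same parameter. If communication is free, a server pools the data and succeeds in polynomial time with $m\approx d^{N/2}/K$. If computation is free, one task with $m\approx d$ finds the factors by exhaustive search and announces them. For $1\ll K\ll d^{N-2}$, both rates are far below $d^{N/2}/\sqrt K$. This leaves the following question.

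*Is the square-root gain forced by the need to be efficient in time and in communication together?*

We show that it is, for three broad classes of protocols. Our contributions are as follows.

- We prove that polynomial-time protocols need $d^{N+1-o(1)}/m^2$ messages (Theorem 3). The proof is a reduction from single-task testing, a problem with no communication constraint. It applies at every noise level, including zero.
- We match the bound, even with one bit per task (Theorem 1). We also show that $\tilde O(d)$ messages suffice with unlimited time (Theorem 2).
- We deduce that $d^{N/2+o(1)}/\sqrt K$ is the optimal per-task sample size for efficient protocols with $d^{1+o(1)}$ messages per task (Corollary 1).

| Limited resource | Total messages, $K$ unrestricted | Samples per task, $K$ given |
|---|---|---|
| Time only | not limited | $\tilde O(1+d^{N/2}/K)$ |
| Communication only | $\tilde O(d)$ | $\tilde O(d)$ |
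| Both | $d^{N+1+o(1)}/m^2$, **tight** | $d^{N/2+o(1)}/\sqrt K$, **tight** |

Table 1: Identical rank-one tasks at a constant noise level. The middle column takes $d\log^5 d\le m\le d^{N/2-\Omega(1)}$. The last column takes $K=d^\kappa$ with $0<\kappa<N-2$. Tightness is under Assumption 1, for the protocols of Definition 1.

## 2 NOTATIONS AND PRELIMINARIES

Fix $N\ge3$, put $D=d^N$, and let $d\to\infty$. Constants may depend on $N$. A quantity is *negligible* if it is $d^{-\omega(1)}$, and $x\lessapprox x'$ means $x\le d^{o(1)}x'$.

Tensors are identified with vectors in $\mathbb R^D$, and $X_{(1)}\in\mathbb R^{d\times d^{N-1}}$ is the mode-1 unfolding. Let $\mathcal V$ be the set of tensors $v=u_1\otimes\cdots\otimes u_N$ with unit factors. The expectation $\mathbb E_v$ is over independent uniform factors. Given $v$, the isometry $V_j\in\mathbb R^{D\times d}$ sends $x$ to the product with $u_j$ replaced by $x$.

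The group $\mathcal G=SO(d)^N$ acts on tensors mode by mode, and $\mathbb E_O$ is its Haar average. For matrices, $\|\cdot\|$ is the operator norm. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H$.

Algorithms are randomized, may take advice of polynomial length, and use unit-cost real arithmetic and Gaussian sampling.

## 3 RELATED WORKS

**Tensor regression and MTL.** Efficient single-task methods use about $d^{N/2}$ samples (Han et al., 2022), and Luo & Zhang (2024) give low-degree evidence that this is necessary. Chen et al. (2026) prove minimax bounds for federated tensor regression. Agterberg (2026) gives low-degree bounds for common subspace estimation. These results do not bound communication from below.

**Communication lower bounds.** The closest work is Dudeja & Hsu (2024). They use communication bounds to show that samples × passes × memory must be about $d^N$ for asymmetric tensor PCA with weak samples. Their communication bounds, like those of Braverman et al. (2016) and Barnes et al. (2020), ignore running time. By Theorem 2, no such bound can exceed $\tilde O(d)$ in our regime. Harsha et al. (2007) separate efficient from unrestricted communication for specially constructed problems under cryptographic assumptions.

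**Techniques.** Passing from many tasks to one uses the Hellinger inequality of Jayram (2009), as in Braverman et al. (2016). Measuring a transcript by Fisher information follows Barnes et al. (2020). Amplifying a test by averaging it over weakened copies of one instance is an idea of Hirahara & Shimizu (2024) and Nagda & Raghavendra (2025); see Nagda & Wein (2026) for Gaussian models. We also use iterated matrix Khintchine inequalities (Haagerup & Pisier, 1993; Bandeira et al., 2025) and the eigenvalue multiplicity argument familiar from Gowers (2008). The new step combines amplification with symmetry to bound, with the exact exponent, the information in an efficiently computed message.

## 4 MODEL AND METHOD

### 4.1 MODEL

We use the rank-one case of MTTLR. Task $k$ holds an independent batch $Z_k=(A,y)\in\mathbb R^{m\times D}\times\mathbb R^m$ with

$$y=S_k\,\theta Av+\sqrt{1-\theta^2}\,\xi .\tag{1}$$

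Here $A$ and $\xi$ are standard Gaussian, $v\in\mathcal V$ is shared, and $S_k\in\{\pm1\}$ is the core. The known correlation $\theta$ satisfies $d^{-O(1)}\le\theta\le1$, and $\theta=1$ is the noiseless case. The *effective sample size* is $s=m\theta^2$.

Let $P_v$ be the law of a batch with core $+1$. Let $P_0$ be the law under which $A$ and $y$ are independent and standard Gaussian, and write $\mathbb E_0$ for its expectation. A batch from $P_v$ can be generated from independent standard Gaussian $y$ and $G$ by

$$A=\theta yv^\top+G(I-\gamma vv^\top),\qquad \gamma=1-\sqrt{1-\theta^2}\le\theta .\tag{2}$$

For a batch of size $n$, put $\hat X=A^\top y/(n\theta)$. Its mean and covariance are

$$\Big(v,\ \frac{I+\theta^2vv^\top}{n\theta^2}\Big)\text{ under }P_v,\qquad \Big(0,\ \frac{I}{n\theta^2}\Big)\text{ under }P_0 .\tag{3}$$

For $O\in\mathcal G$, the batch $OZ$ has rotated designs and the same labels. If $Z\sim P_v$, then $OZ\sim P_{Ov}$.

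### 4.2 DISTRIBUTED PROTOCOLS

Tasks write messages on a common board and may use public and private coins. The *transcript* consists of the board and the public coins, and it determines the next speaker. Task $k$ sends at most $b_k$ messages, and the *cost* is $B=\sum_kb_k$. Data may be reused, rounds are unlimited, and reading the board is free.

**Definition 1.** *We consider three classes of protocols.*

1. ***Short.*** *Each message is an arbitrary bit, and $\max_kb_k=O(\log d)$.*
2. ***Stable.*** *Each message is $f(A,y)$ plus fresh $\mathcal N(0,1)$ noise. The function $f$ may depend on the transcript and the task's coins. It is $C^1$ and 1-Lipschitz in $A$ for the Frobenius norm, and arbitrary in $y$.*
3. ***Perturbed.*** *Each message is a bit, given by an arbitrary function of the transcript, the task's coins, $y$ and $A+\eta G$. The standard Gaussian $G$ is fresh for each bit, and $d^{-o(1)}\le\eta\le1$.*

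*A protocol is **efficient** if its total running time is polynomial in $d$. For stable protocols this includes evaluating $f$ and $\nabla_Af$ to any prescribed inverse-polynomial accuracy.*

The last two classes put no limit on $b_k$. In a stable protocol the added noise has the scale that Gaussian concentration allows for the sampling error of $f$.

A protocol *learns the factors* if it outputs unit vectors with $|\langle\hat u_j,u_j\rangle|\to1$ in probability for every $j$, uniformly over $v$ and the cores under consideration.

### 4.3 DISTRIBUTED POWER ITERATION

The upper bounds use a low-precision form of the initialization of Anonymous (2027). We describe mode 1. The other modes use other tasks in the same way.

**Algorithm 1.** *Require:* local matrices $\hat M_k\in\mathbb R^{d\times d}$, a scale $\Lambda$, and a group size $J$.

Draw a uniform unit vector $z$. Repeat the following $\lceil\log_2d\rceil+1$ times, each time with a new group of $J$ tasks.

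- *One-bit version.* Given a public $g_k\sim\mathcal N(0,I_d)$, task $k$ sends a random sign $\sigma_k$ whose mean is $g_k^\top\hat M_kz/\Lambda$ clipped to $[-1,1]$. Set $Y=(\Lambda/J)\sum_k\sigma_kg_k$.
- *Stable version.* Task $k$ sends the $d$ coordinates of $\hat M_kz/\Lambda$, each with unit Gaussian noise. Let $Y$ be $\Lambda$ times the average of these vectors.
- In either version, update $z\leftarrow Y/\|Y\|$.

*Ensure:* $\hat u_1=z$.

## 5 THEORETICAL GUARANTEES

### 5.1 GUARANTEE IN POLYNOMIAL TIME

**Theorem 1.** *Let $d\le s\le d^{N/2}$. In each class of Definition 1, an efficient protocol learns the factors for arbitrary cores at cost $\tilde O(d^{N+1}/s^2)$. The short and perturbed protocols use one bit per task. The stable protocol uses $\tilde O(d^N/s^2)$ tasks with $d$ messages each.*

**Sample Complexity.** The stable protocol has the rate $s\approx d^{N/2}/\sqrt K$ of Anonymous (2027). The restrictions of Definition 1 thus cost their method only logarithmic factors.

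### 5.2 GUARANTEE WITH UNLIMITED TIME

**Theorem 2.** *Let $s\ge d\log^5d$. In each class of Definition 1, some protocol learns the factors for arbitrary cores at cost $\tilde O(d)$.*

The one-bit protocol here would be efficient if best rank-one approximation were easy. A larger lower bound must therefore rest on computational hardness.

### 5.3 LOWER BOUND FOR EFFICIENT PROTOCOLS

**Assumption 1 (single-task barrier).** *For every $\delta>0$, no polynomial-time test using at most $d^{N/2-\delta}/\theta^2$ samples distinguishes $P_0$ from $\{P_v:v\in\mathcal V\}$ with both worst-case error probabilities tending to zero along an infinite sequence of $d$.*

This is the testing form of the barrier studied by Luo & Zhang (2024). It rules out only tests with vanishing error. For $\theta^2\le d^{-N/2}$ it follows routinely from the conjectured hardness of tensor PCA (Lemma 6).

**Theorem 3.** *Suppose Assumption 1 holds. Fix $c,\epsilon>0$, let $d$ be even, and let $d\le s\le d^{N/2-c}$. Consider an efficient short, stable or perturbed protocol with any number of tasks and with cost*

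$$B\le d^{N+1-\epsilon}/s^2 .$$

*Let $\Pi_v$ be the law of its transcript when every task has law $P_v$. Then there is a law $\bar\Pi$, not depending on $v$, such that*

$$\mathbb E_v\,\mathrm{TV}(\Pi_v,\bar\Pi)\to0 .$$

*In particular, every unit vector $\hat u$ computed from the transcript, in any amount of time, has $\mathbb E\langle\hat u,u_1\rangle^2\to0$.*

**Communication Complexity.** Let $s=d^\alpha$ with $1<\alpha<N/2$. In all three classes the optimal efficient cost is $d^{N+1-2\alpha+o(1)}$, while cost $d^{1+o(1)}$ suffices with unlimited time.

**Corollary 1.** *Suppose Assumption 1 holds and $K=d^\kappa$ with $0<\kappa<N-2$. Among efficient protocols of Definition 1 with $d^{1+o(1)}$ messages per task, the least effective sample size that allows learning the factors is $d^{N/2+o(1)}/\sqrt K$. This holds both for arbitrary cores and for identical tasks.*

**Benefit of MTL.** For identical tasks, a server holding all the data can regroup them and apply Theorem 1 once $Ks$ exceeds $d^{N/2}$ by a polylogarithmic factor. The same tasks give only a $\sqrt K$ gain when communication is also limited. Knowing that the tasks are identical does not improve the exponent.

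**Remark 1.** A task can privately pad its designs with Gaussian entries, so the impossibility of learning extends to odd $d$. It can also add to its labels the responses of $r-1$ known rank-one tensors supported on new coordinates. The bound therefore extends to every fixed multilinear rank $(r,\dots,r)$ with condition number one.

## 6 CONCLUSION

For the protocols of Definition 1, the single-task barrier determines the exponent of the communication cost of efficient MTTLR. It shows that the square-root gain of distributed spectral initialization comes from limiting time and communication together. Theorem 3 does not cover long messages computed from exact data without the Lipschitz and noise conditions, and that case remains open. We also do not know the exact cost when $K$ is fixed far below $d^N/s^2$.

# APPENDICES

Appendices A and B prove the upper bounds. Appendix C proves Theorem 3 and Corollary 1. Appendix D contains Lemmas 3–6 and the standard facts (F1)–(F5).

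## A PROOF OF THEOREM 1

Discard a sample if necessary so that $m$ is even. Form $\hat X$ and $\hat X'$ from the two halves of a task's batch, and let $\hat M=\hat X_{(1)}\hat X_{(1)}'^\top$. Then $\mathbb E\hat M=u_1u_1^\top$ for either core. Put $L=d^{(N-1)/2}/s$, so that $dL^2\ge1$.

For unit $x,z$, we have $x^\top\hat Mz=\langle a_x,a'\rangle$, where $a_x=\hat X_{(1)}^\top x$ and $a'=\hat X_{(1)}'^\top z$. By (3), these independent vectors have means of norm at most 1 and covariances at most $4I/s$. Hence

$$\operatorname{Var}(x^\top\hat Mz)\le 8/s+16d^{N-1}/s^2\le24L^2 .\tag{4}$$

**One-bit version.** The variable $g^\top\hat Mz$ is a Gaussian polynomial of degree 5, with second moment $O(dL^2)$ by (4). Take $\Lambda=\sqrt d\,L\log^3d$. By (F1), clipping changes $\mathbb EY$ negligibly from $u_1u_1^\top z$. Also $\operatorname{Cov}(Y)\preceq(\Lambda^2/J)I$. Lemma 3 applies with $J=\lceil\Lambda^2d\log^4d\rceil=\tilde O(d^{N+1}/s^2)$.

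The pair $((A+\eta G)/\sqrt{1+\eta^2},\,y)$ follows (1) with correlation $\theta/\sqrt{1+\eta^2}$. Each task reads its data once, so the same protocol works in the perturbed class with different constants.

**Stable version.** A task uses $\hat M=0$ if either half has $\|y\|^2>m$, which has negligible probability. Otherwise $a_x$ and $a'$ are $(2/\sqrt s)$-Lipschitz in $A$. By (2), given $y$ they are Gaussian, with means of norm at most 2 and covariances at most $4I/s$. Their norms therefore exceed $R=6\sqrt{d^{N-1}/s}$ with negligible probability.

Let $\chi$ be a smooth 1-Lipschitz map that is the identity on the ball of radius $R$ and has norm at most $2R$. Replace coordinate $i$ of $\hat Mz$ by $\langle\chi(a_{e_i}),\chi(a')\rangle$. This function is $48L$-Lipschitz in $A$, and the replacement changes the first two moments negligibly. With $\Lambda=48L$ the messages are stable, and (4) gives $\operatorname{Cov}(Y)\preceq O(L^2/J)I$. Lemma 3 applies with $J=O(dL^2\log^4d)=\tilde O(d^N/s^2)$. □

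## B PROOF OF THEOREM 2

Write $\|X\|_{\mathcal V}=\max_{v'\in\mathcal V}\langle X,v'\rangle$, and form $\hat X$ from a whole batch. By (2) and a net argument, $\|\hat X-S_kv\|_{\mathcal V}=O(\sqrt{d/s})$ with probability $1-e^{-\Omega(d)}$. The maximizer $\hat v\in\mathcal V$ of $\langle\hat X,\cdot\rangle$ then has $|\langle\hat v,v\rangle|\to1$. Put $\hat M=\hat v_{(1)}\hat v_{(1)}^\top=\hat u\hat u^\top$.

**One-bit version.** Symmetry under rotations fixing $u_1$ gives $\mathbb E\hat M=\lambda u_1u_1^\top+(1-\lambda)I/d$ with $\lambda\to1$. Since $\|\hat Mz\|\le1$, clipping at $\Lambda=\log d$ has a negligible effect. Lemma 3 applies with $J=\lceil d\log^6d\rceil$. The perturbed class is handled as in Appendix A.

**Stable version.** We first show that the maximizer is Lipschitz. Suppose $\|X-v^*\|_{\mathcal V}\le\tau$ for some $v^*\in\mathcal V$, where $\tau$ is a small constant. Let $\hat v$ be a maximizer for $X$, and write $X=\lambda\hat v+E$ with $\lambda=\langle X,\hat v\rangle$. Then $|\lambda-1|\le\tau$ and $\|\hat v-v^*\|\le2\sqrt\tau$, so $\|E\|_{\mathcal V}\le4\sqrt\tau$.

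Write any $v'\in\mathcal V$ as $\bigotimes_j(c_j\hat u_j+w_j)$ with $w_j\perp\hat u_j$. Then $\|w_j\|^2\le1-\langle v',\hat v\rangle^2\le\|v'-\hat v\|^2$. By first-order optimality, $E$ is orthogonal to all terms of the product with fewer than two factors $w_j$. Thus

$$\langle X,\hat v-v'\rangle\ge\big(\lambda/2-2^N\|E\|_{\mathcal V}\big)\|v'-\hat v\|^2\ge\tfrac14\|v'-\hat v\|^2 .$$

Adding this inequality for two such tensors shows that $X\mapsto\hat v$ is 2-Lipschitz on them. Hence $X\mapsto\hat M$ is 4-Lipschitz on them. Kirszbraun's theorem and mollification give a smooth 4-Lipschitz map on $\mathbb R^D$ that agrees with it there to within $1/d$.

The map $A\mapsto\hat X$ is $(2/\sqrt s)$-Lipschitz when $\|y\|^2\le4m$. Otherwise the task uses $\hat M=0$. So $\Lambda=8/\sqrt s$ gives stable messages. Use one task in all iterations and condition on its data. Then $\operatorname{Cov}(Y)=64I/s$, and Lemma 3 recovers $\hat u$ with $O(d\log d)$ messages. □

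## C PROOF OF THEOREM 3

Fix $0<\delta<\min(c,\epsilon)/3$, and set

$$n=\lfloor d^{N/2-\delta}/\theta^2\rfloor,\qquad \rho=8\sqrt{m/n},\qquad\text{so that}\quad \rho^2\asymp d^\delta s/\sqrt D\le d^{-\Omega(1)} .\tag{5}$$

Because advice is allowed, a bound proved for every polynomial-time algorithm holds uniformly over any family with a common polynomial time bound. To see this, apply it to a nearly worst member for each $d$.

We use two operations on a function $F$ of a batch of size $m$.

- *Mixing.* For a batch $Z$ of size $n$, let $\mathsf MF(Z)=\mathbb E_WF(WZ)$, where $W\in\mathbb R^{m\times n}$ is uniform with orthonormal rows. The samples are i.i.d. centered Gaussian vectors, so $WZ$ is a batch of size $m$ from the same law.
- *Centering.* Let $F^\circ=F-\mathbb E_AF-\mathbb E_yF+\mathbb E_0F$, where $\mathbb E_A$ and $\mathbb E_y$ average one argument over a fresh standard Gaussian. Both marginals of $P_v$ are standard Gaussian, so $\mathbb E_{P_v}F^\circ=\mathbb E_{P_v}F-\mathbb E_0F$.

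Let $F^{(j)}$ be the Hermite component of degree $j$ under $P_0$, and let $\|\cdot\|_2$ be the $L^2(P_0)$ norm. Centering keeps exactly the terms of positive degree in both $A$ and $y$. If $F$ is even in $A$ and even in $y$, then $F^\circ$ has only degrees $j\ge4$.

### C.1 Reduction to One Task

Let $\bar\Pi$ be the law of the transcript when each task draws its own independent uniform parameter. Let $\Pi_{k,v}$ be the same law with task $k$'s parameter fixed to $v$. Put $\Delta_k=\mathbb E_vH^2(\Pi_{k,v},\bar\Pi)$. For stable and short protocols we will prove

$$\Delta_k\lessapprox b_k\,d^{2\delta}s^2/d^{N+1}.\tag{6}$$

Lemma 5 then gives $\mathbb E_vH^2(\Pi_v,\bar\Pi)\le4\sum_k\Delta_k\lessapprox d^{2\delta-\epsilon}\to0$, which proves the theorem. The advantage of $\Pi_{k,v}$ is that an algorithm holding only $Z_k$ can simulate all the other tasks.

### C.2 Hardness Amplification

Call a statistic $T(Z)$ *tractable* if it is the expected output of a polynomial-time algorithm whose output is bounded by $(d+\|Z\|_F)^{O(1)}$.

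**Lemma 1.** *Let $T$ be a tractable statistic of $\ell$ samples, where $d\le\ell\le3n$. Put $p_0=\mathbb E_0|T|$ and $p_1=\mathbb E_v\mathbb E_{P_v}|T|$. Then $\max(p_0,p_1)\le3\min(p_0,p_1)+d^{-\omega(1)}$. In particular,*

$$|\mathbb E_v\mathbb E_{P_v}T|\le3\|T\|_2+d^{-\omega(1)} .\tag{7}$$

*Proof.* Setting $T=0$ when $\|Z\|_F^2>4\ell(D+1)$ changes $p_0$ and $p_1$ negligibly. After dividing by a polynomial we may assume $|T|\le1$. The function $F(Z)=\mathbb E_O|T(OZ)|$ has mean $p_0$ under $P_0$ and mean $p_1$ under every $P_v$.

Suppose that $p:=\max(p_0,p_1)>3\min(p_0,p_1)+d^{-a}$ for a constant $a>0$ and infinitely many $d$. Mix a batch of size $\lceil\ell d^{\delta/2}\rceil$ down to size $\ell$, and let $h=\mathsf MF$. Let $q\in\{p_0,p_1\}$ be the mean of $F$ under the true law. Then $\mathbb Eh=q$. Lemma 4 and (F1) give

$$\operatorname{Var}h\le q^{2/(1+\rho')}-q^2+e^{-\ell},\qquad\rho'=8d^{-\delta/4}.$$

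If $q\ge d^{-2a}$, this is $o(q^2)$. Otherwise it is at most $d^{-3a}+e^{-\ell}$. In both cases it is $o(p^2)$. So comparing $h$ with $2p/3$ identifies the true hypothesis with vanishing error.

Monte Carlo sampling evaluates $h$ to within $d^{-a}/10$ in polynomial time. The threshold and the direction of the comparison are advice. The test uses at most $d^{N/2-\delta/3}/\theta^2$ samples, which contradicts Assumption 1. □

### C.3 Correlation of Efficient Algorithms with the Factors

**Lemma 2.** *Let a polynomial-time algorithm map a batch $Z$ of size $m$ to a matrix $\Gamma$ with $D$ columns and $\|\Gamma\|_F\le1$. If $v$ is uniform and $Z\sim P_v$, then for each mode $j$,*

$$\mathbb E\|\Gamma V_j\|_F^2\lessapprox d^{2\delta}s/D .$$

*Proof.* It suffices to treat mode 1. Put $w=u_2\otimes\cdots\otimes u_N$.

**(i) Symmetrization.** Run the algorithm on $OZ$, with $O$ uniform and $y$ multiplied by a random sign, and rotate the rows of its output back by $O^{-1}$. This does not change the expectation to be bounded. Let $q_i$ be the resulting rows, and define

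$$Q(Z)=\mathbb E\Big[\sum_i(q_i)_{(1)}^\top(q_i)_{(1)}\ \Big|\ Z\Big].$$

Then $Q\succeq0$, $\operatorname{tr}Q\le1$, and $\mathbb E\|\Gamma V_1\|_F^2=\mathbb E\,w^\top Qw$. The function $Q$ is even in $y$ and satisfies

$$Q(OZ)=O'Q(Z)O'^\top,\qquad O'=O_2\otimes\cdots\otimes O_N .\tag{8}$$

Since $d$ is even, $-I\in SO(d)$. Taking $O=(-I,I,\dots,I)$ shows that $Q$ is even in $A$.

**(ii) Low-degree weight.** We claim that for each fixed $j\ge1$,

$$\|Q^{(j)}\|_2^2\le C_j(\log d)^j/d .\tag{9}$$

Write $\Psi=Q^{(j)}=\sum\mathsf C_{i_1\dots i_j}:\!Z_{i_1}\cdots Z_{i_j}\!:$ in Wick products, with matrix coefficients that are symmetric in the indices. Then $\|\Psi\|_2^2=j!\,\|\mathsf C\|_F^2$. Since $Q\succeq0$ has trace at most 1,

$$\|\Psi\|_2^2=\mathbb E_0\langle Q,\Psi\rangle\le\mathbb E_0\|\Psi\| .\tag{10}$$

Let $Z^1,\dots,Z^j$ be independent copies of $Z$. Then $\Psi(Z)$ is $j^{j/2}$ times the conditional expectation of $\sum\mathsf C_{i_1\dots i_j}Z^1_{i_1}\cdots Z^j_{i_j}$ given $(Z^1+\dots+Z^j)/\sqrt j=Z$. Jensen's inequality and $j$ applications of (F2) give

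$$\mathbb E_0\|\Psi\|\le C_j'(\log d)^{j/2}\max_{\mathcal S\subseteq[j]}\|\mathsf C_{\mathcal S}\| .\tag{11}$$

Here $\mathsf C_{\mathcal S}$ is the flattening that joins the indices in $\mathcal S$ to the row index and the others to the column index.

The function $\Psi$ inherits (8), so the tensor $\mathsf C$ is $\mathcal G$-invariant. Hence $\mathsf C_{\mathcal S}^\top\mathsf C_{\mathcal S}$ commutes with $\mathcal G$. The element $(-I,-I,I,\dots,I)$ fixes $Z$ and acts as $-1$ on $\mathbb R^{d^{N-1}}$. It therefore acts as $-1$ on the domain of $\mathsf C_{\mathcal S}$, which consequently has no nonzero invariant vector.

By (F3), the top eigenspace of $\mathsf C_{\mathcal S}^\top\mathsf C_{\mathcal S}$ has dimension at least $d$. Thus $\|\mathsf C_{\mathcal S}\|^2\le\|\mathsf C\|_F^2/d$. Together with (10) and (11), this proves (9).

**(iii) A test.** Let $\Sigma=\mathsf MQ^\circ$, and choose a constant $j_0$ with $\rho^{j_0-4}\le1/d$. The function $Q^\circ$ has only degrees at least 4, and $\|Q\|_2\le1$. Lemma 4 and (9) give

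$$\|\Sigma\|_2^2\le\sum_{j=4}^{j_0}\rho^j\|Q^{(j)}\|_2^2+\rho^{j_0}+e^{-m}\lessapprox\rho^4/d .$$

Take three independent batches $Z,Z',Z''$ of size $n$, and form the tractable statistic

$$T=\big\langle\Sigma(Z),\ \hat X_{(1)}'^\top\hat X''_{(1)}\big\rangle .$$

By (3),

$$\mathbb E_{P_v}T=w^\top(\mathbb E_{P_v}Q-\mathbb E_0Q)w,\qquad\|T\|_2^2=\frac{d\,\|\Sigma\|_2^2}{(n\theta^2)^2}.$$

Also $\mathbb E_v\,w^\top(\mathbb E_0Q)w\le d^{1-N}$. By (7) and (5),

$$\mathbb E\,w^\top Qw\lessapprox\frac dD+\frac{\rho^2}{n\theta^2}\lessapprox\frac{d+d^{2\delta}s}{D}.$$

Since $s\ge d$, the lemma follows. □

### C.4 Stable Protocols

By adding messages with $f=0$, we may assume that every task uses its whole budget. Generate $Z_k$ by (2). Fix $y$, $G$, the other tasks' data, and all coins except the message noise.

For factors $u=(u_1,\dots,u_N)$, the messages have density $p_u(\pi)=\prod_t\varphi(\pi_t-f_t)$. Here $\varphi$ is the standard normal density, and $f_t$ is the value of the function selected by $\pi_1,\dots,\pi_{t-1}$. Only task $k$'s terms depend on $u$, and the sums below run over its messages.

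The score $\nabla_u\log p_u=\sum_t(\pi_t-f_t)\nabla_uf_t$ is a sum of martingale differences. Apply (F4) to $u\mapsto\sqrt{p_u(\pi)}$, integrate over $\pi$, and average over the fixed variables. By convexity of $H^2$,

$$\Delta_k\le\mathbb E\,H^2(p_u,p_{u'})\le\frac1{2(d-1)}\,\mathbb E\sum_t\|\nabla_uf_t\|^2,\tag{12}$$

where $u$ and $u'$ are independent and uniform.

Let $\Gamma_t=\nabla_Af_t$. Moving $u_j$ in a unit tangent direction $x$ moves $v$ with velocity $\dot v=V_jx$. By (2), it moves $A$ with velocity

$$\dot A=\theta y\dot v^\top-\gamma G(\dot vv^\top+v\dot v^\top).$$

Both $v$ and $\dot v$ are unit vectors in the range of $V_j$. Therefore

$$\|\nabla_{u_j}f_t\|\le\theta\big(\|y\|+2\|GV_j\|\big)\|\Gamma_tV_j\|_F .$$

The matrix $GV_j$ is standard Gaussian of size $m\times d$, and $m\ge d$. So the prefactor is at most $8\sqrt s$ outside an event of probability $e^{-\Omega(m)}$. That event contributes negligibly because $\|\Gamma_t\|_F\le1$. Thus (12) gives

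$$\Delta_k\le\frac{32s}{d-1}\sum_{j=1}^N\mathbb E\sum_t\|\Gamma_tV_j\|_F^2+d^{-\omega(1)} .$$

Given $Z_k$, an efficient algorithm can sample the other tasks, run the protocol, and stack the matrices $\Gamma_t/\sqrt{b_k}$. The stack has Frobenius norm at most 1. Lemma 2 now proves (6).

If $f_t$ and $\Gamma_t$ are evaluated only approximately, the simulated law and gradients change by an inverse polynomial of our choice. This does not affect (6).

### C.5 Perturbed Protocols

We simulate a perturbed protocol by a stable one. Given the transcript, the coins and $y$, the next bit equals 1 with probability $q(A)=\mathbb E_GF(A+\eta G)$, where $F$ is efficient and $\{0,1\}$-valued. Put $\zeta=d^{-2N}$ and

$$f(A)=\eta\,\Phi^{-1}\big(\zeta+(1-2\zeta)q(A)\big),$$

where $\Phi$ is the normal distribution function. By (F5), $f$ is smooth and 1-Lipschitz. Both $q$ and $\nabla q=\mathbb E[F(A+\eta G)G]/\eta$ can be estimated by Monte Carlo. Hence $f$ and $\nabla f$ can be evaluated to any inverse-polynomial accuracy.

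Send $f$ as a stable message $\lceil\eta^{-2}\rceil$ times. Average the messages and add public Gaussian noise to bring the variance to $\eta^2$. The result is positive with probability $\Phi(f/\eta)$, which is within $\zeta$ of $q(A)$.

This simulates the transcript to within $B\zeta=o(1)$ in total variation, at cost $d^{o(1)}B$. The stable case, with $\epsilon/2$ in place of $\epsilon$, applies.

### C.6 Short Protocols

Fix all coins and the other tasks' data as advice. The transcript is then determined by the string that task $k$ sends, and there are only polynomially many such strings. For each string, let $F(Z_k)$ be its efficiently computable indicator. Put $g(v)=\mathbb E_{P_v}F$ and $\bar g=\mathbb E_vg$.

By convexity, it suffices to bound the sum over strings of $\mathbb E_v(\sqrt g-\sqrt{\bar g})^2$. Each term is at most $\min(2\bar g,\operatorname{Var}_vg/\bar g)$. For a large constant $a$, the strings with $\bar g\le d^{-a}$ contribute at most $1/D$ in total. The values $\bar g$ sum to 1, so (6) follows if every other string satisfies

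$$\operatorname{Var}_vg\lessapprox\bar g^2\,d^{2\delta}s^2/d^{N+1}.\tag{13}$$

For such a string, Lemma 1 gives $p:=\mathbb E_0F\in[\bar g/4,4\bar g]$. Define

$$F_-=\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'F(\sigma A,\sigma'y),\qquad F_+=\Big(\frac14\sum_{\sigma,\sigma'=\pm1}F(\sigma A,\sigma'y)\Big)^\circ .$$

Their means under $P_v$ are $g_-(v)=\frac12(g(v)-g(-v))$ and $g_+(v)=\frac12(g(v)+g(-v))-p$. Thus $\operatorname{Var}g=\operatorname{Var}g_-+\operatorname{Var}g_+$.

Both $F_-$ and $F_+$ keep a subset of the Hermite terms of $F$, of degrees at least 2 and at least 4 respectively. Let $h_\pm=\mathsf MF_\pm$. With $\tau=1/\log d$, (F1) gives $\sum_j\tau^j\|F^{(j)}\|_2^2=O(p^2)$, because $p\ge d^{-a}/4$. Since $\rho<\tau$, Lemma 4 gives

$$\|h_-\|_2^2\lessapprox\rho^2p^2,\qquad\|h_+\|_2^2\lessapprox\rho^4p^2 .\tag{14}$$

For two independent batches of size $n$, define the tractable statistics

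$$T_\pm(Z,Z')=\operatorname{Cov}_O\big(h_\pm(OZ),\,h_\pm(OZ')\big).$$

Under every $P_v$, the mean of $T_\pm$ is $\operatorname{Var}g_\pm$.

To bound $T_\pm$ under $P_0$, let $\phi_O(Z)$ be $h_\pm(OZ)$ minus its Haar average. Consider the operator $\mathcal K_\pm=\mathbb E_O[\phi_O\otimes\phi_O]$ on $L^2(P_0)$. It is positive, commutes with $\mathcal G$, and has trace at most $\|h_\pm\|_2^2$. Moreover $\|T_\pm\|_2^2=\operatorname{tr}\mathcal K_\pm^2$.

An eigenspace of $\mathcal K_\pm$ with nonzero eigenvalue contains no nonzero invariant vector. On it, the element $-I$ of each factor of $\mathcal G$ acts as $\pm1$. Apply (F3) to any irreducible component.

- For $\mathcal K_-$, all $N$ factors act nontrivially, so the dimension is at least $D$.
- For $\mathcal K_+$, some factor acts by a representation that is neither trivial nor standard, so the dimension is at least $d(d-1)/2$.

If every nonzero eigenvalue has multiplicity at least $\mu$, then $\operatorname{tr}\mathcal K^2\le(\operatorname{tr}\mathcal K)^2/\mu$. By (7), (14) and (5),

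$$\operatorname{Var}g\lessapprox p^2\Big(\frac{\rho^2}{\sqrt D}+\frac{\rho^4}d\Big)\lessapprox p^2d^{2\delta}\Big(\frac sD+\frac{s^2}{dD}\Big).$$

Since $s\ge d$, this proves (13) and completes the proof of Theorem 3. □

### C.7 Proof of Corollary 1

Sufficiency is the stable case of Theorem 1. For necessity, suppose $s\le d^{N/2-\epsilon}/\sqrt K$ for a small constant $\epsilon>0$. Extra samples can be ignored, so we may raise $s$ to this value, which lies in the range of Theorem 3. The cost is $Kd^{1+o(1)}$, which is below $d^{N+1-\epsilon}/s^2\asymp Kd^{1+\epsilon}$. By Theorem 3 and Remark 1, the protocol fails even on identical tasks. □

## D TECHNICAL LEMMAS

We use the following standard facts.

**(F1)** *Gaussian hypercontractivity* (Janson, 1997). If $F$ takes values in $[0,1]$ and has mean $q$, then $\sum_j\tau^j\|F^{(j)}\|_2^2\le q^{2/(1+\tau)}$ for $0<\tau<1$. A Gaussian polynomial $P$ of fixed degree $j$ satisfies $\Pr(|P|>t\|P\|_2)\le Ce^{-ct^{2/j}}$.

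**(F2)** *Matrix Gaussian series* (Tropp, 2015). For $a\times a'$ matrices $B_i$ and independent standard normal $g_i$,

$$\mathbb E\Big\|\sum_ig_iB_i\Big\|\le\sqrt{2\log(a+a')}\,\max\Big(\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big)^{1/2}.$$

**(F3)** Complex irreducible representations of $\mathcal G$ are tensor products of those of its factors. For even $d\ge16$, an irreducible representation of $SO(d)$ is trivial, is the standard one of dimension $d$, or has dimension at least $d(d-1)/2$. This follows from Weyl's dimension formula.

**(F4)** *Poincaré inequality.* On a product of unit spheres in $\mathbb R^d$, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2/(d-1)$.

**(F5)** *Gaussian smoothing* (Salman et al., 2019). For $F$ with values in $(0,1)$, the map $x\mapsto\Phi^{-1}(\mathbb EF(x+\eta G))$ is $(1/\eta)$-Lipschitz.

**Lemma 3** (noisy power method, after Hardt & Price, 2014). *Let $u$ be a unit vector and $\lambda\in[1/2,1]$. Suppose that in each iteration of Algorithm 1, given the past, $\|\mathbb EY-\lambda uu^\top z\|\le2/d$ and $\operatorname{Cov}(Y)\preceq I/(d\log^4d)$. Then the output satisfies $|\langle z,u\rangle|\to1$ in probability.*

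*Proof.* Put $\beta=1/\log d$ and $E=Y-\lambda uu^\top z$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all iterations have $\|E\|\le\beta$ and $|u^\top E|\le\beta/\sqrt d$. With probability $1-o(1)$ the initial overlap $a=|\langle z,u\rangle|$ is at least $4\beta/\sqrt d$.

Whenever $a\ge4\beta/\sqrt d$, we have $|u^\top Y|\ge a/4$. The next iterate then makes an angle with $\pm u$ whose tangent is at most $4\beta/a$. So the next overlap is at least $\min(2a,1/\sqrt2)$. The overlap reaches $1/\sqrt2$ within $\lceil\log_2d\rceil$ steps, and the last step makes the tangent at most $6\beta$. □

**Lemma 4** (mixing). *Let $Z$ have $n$ i.i.d. centered Gaussian rows, and let $F$ be a square-integrable, Hilbert-valued function of $m$ such rows. With $\rho=8\sqrt{m/n}<1$, and with norms and Hermite components taken under this law,*

$$\|\mathsf MF\|_2^2\le\sum_j\rho^j\|F^{(j)}\|_2^2+e^{-m}\|F\|_2^2 .$$

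*Proof.* Write each row as a linear image of a standard Gaussian vector. This commutes with mixing, so we may assume the rows are standard. For independent $W,W'$, we have $\|\mathsf MF\|_2^2=\mathbb E\langle F(WZ),F(W'Z)\rangle$.

Fix $W$ and $W'$. After rotating each argument, their entries are paired, with correlations equal to the singular values of $WW'^\top$. Rotations preserve Hermite degree. By Mehler's formula and Cauchy–Schwarz, the conditional expectation is at most $\sum_j\|WW'^\top\|^j\|F^{(j)}\|_2^2$.

For unit $x,x'$, the variable $x^\top WW'^\top x'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^n$. Its absolute value exceeds $\rho/2$ with probability at most $2e^{-8m}$. Two $1/4$-nets of size $9^m$ give $\Pr(\|WW'^\top\|>\rho)\le2\cdot81^me^{-8m}\le e^{-m}$. On that event, use $\|WW'^\top\|\le1$. □

**Lemma 5** (Jayram, 2009). *Give each task two possible data laws, with the tasks independent. Let $p_{\mathcal S}$ be the law of the transcript when exactly the tasks in $\mathcal S$ use their second law. Then $H^2(p_{[K]},p_\emptyset)\le4\sum_kH^2(p_{\{k\}},p_\emptyset)$.*

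*Proof.* Given the public coins, the density of the transcript is a product with one factor for each task. For disjoint $\mathcal S,\mathcal T$ this gives $p_{\mathcal S}p_{\mathcal T}=p_\emptyset p_{\mathcal S\cup\mathcal T}$. Hence $H^2(p_{\mathcal S},p_{\mathcal T})=e(\mathcal S\cup\mathcal T)$, where $e(\mathcal S)=H^2(p_{\mathcal S},p_\emptyset)$.

Vectors $x_0,\dots,x_a$ in a Hilbert space satisfy $\sum_{1\le i<j\le a}\|x_i-x_j\|^2\le a\sum_i\|x_i-x_0\|^2$. So disjoint sets $\mathcal S_1,\dots,\mathcal S_a$ satisfy $\sum_{i<j}e(\mathcal S_i\cup\mathcal S_j)\le a\sum_ie(\mathcal S_i)$.

For even $a$, a random perfect matching contains each pair with probability $1/(a-1)$. We can therefore merge the sets in pairs while multiplying the sum of $e$ by at most $a/(a-1)$. Add silent tasks to make $K$ a power of two, start from singletons, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. □

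**Lemma 6.** *Suppose that, for every $\delta>0$, no polynomial-time test distinguishes a standard Gaussian tensor $G$ from $\lambda v+G$ with vanishing error along an infinite sequence of $d$, where $v$ is uniform and $\lambda^2\le d^{N/2-\delta}$. Then Assumption 1 holds whenever $\theta^2\le d^{-N/2}$.*

*Proof.* Let $\ell\le d^{N/2-\delta}/\theta^2$ and $\lambda=\theta\sqrt\ell$. Given the tensor $X$, draw standard Gaussian $y\in\mathbb R^\ell$ and $G'\in\mathbb R^{\ell\times D}$. Put $\hat y=y/\|y\|$ and $A=\hat yX^\top+(I-\hat y\hat y^\top)G'$.

If $X=G$, then $(A,y)\sim P_0$. If $X=\lambda v+G$, then given $y$ the law of $A$ differs from (2) only in the component $Av$. That component is $\mathcal N(\lambda\hat y,I)$ instead of $\mathcal N(\theta y,(1-\theta^2)I)$. The expected KL divergence is $O(\theta^2+\ell\theta^4)=o(1)$. A test violating Assumption 1 would therefore also distinguish $G$ from $\lambda v+G$. □
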